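# Learning Decision Trees from Quantum Examples under Arbitrary Patterns of Decoherence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum examples make decision trees efficiently learnable under the uniform distribution without membership queries. We ask how much of the superposition this requires. An adversary who knows the target chooses in advance, for each example, a set of input qubits to be measured in the computational basis. The only restriction is that every input qubit is spared in a $\rho$ fraction of the examples. The label qubit is left alone.

We prove three results. First, size-$t$ decision trees are learnable in the realizable setting in time $\mathrm{poly}(n)(t/\varepsilon)^{O(1/\rho)}$, even though the learner is not told which qubits were measured. Second, if it is told, the same bound holds in the agnostic setting. Third, if it is not told, agnostic learning in time $\mathrm{poly}(n,t,1/\varepsilon)$ is impossible already for $\rho=1/4$, assuming that sparse noisy parity is hard for quantum computers. Both algorithms use only non-adaptive single-qubit measurements.

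## 1 Introduction

Decision trees are a basic test case in learning theory. Under the uniform distribution they can be learned in polynomial time with membership queries (MQ), in both the realizable setting [KM93] and the agnostic setting [GKK08, KK09, Fel10]. From random examples alone, only quasi-polynomial algorithms are known.

**Quantum examples in place of MQ.** Bshouty and Jackson [BJ98] showed that superpositions of labeled examples can replace queries in the realizable setting. Chatterjee, SAPV and Bera [CSB24] took up the agnostic setting. They suggest that it suits noisy hardware, but note that their algorithm appears too complex for such hardware and ask for simpler ones.

**The fragility of quantum examples.** Tolerance to label noise does not give tolerance to hardware noise. If a constant fraction of the input qubits decohere, an example has exponentially small fidelity with the ideal state. A passive learner cannot encode the example before this happens. Moreover, errors may come in bursts, couple distant qubits, or drift over time. Earlier guarantees assume independent errors, or an error rate that shrinks with the desired accuracy.

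> **Question:** Can decision trees still be learned efficiently without MQ if all we know is that each qubit, taken on its own, sometimes stays coherent?

| Work | Class | Setting | Decoherence | Runtime |
|---|---|---|---|---|
| [BJ98] | DNF, trees | Realizable | None | Polynomial |
| [CSB24] | Trees | Agnostic | None | Polynomial |
| [CSS15] | Parities | Realizable | Independent, constant rate | Polynomial |
| [MSD24] | Parities | Agnostic | Rate $O(\varepsilon^2)$ | Polynomial |
| **Theorem 1** | Trees | Realizable | Any hidden patterns | $\mathrm{poly}(n)(t/\varepsilon)^{O(1/\rho)}$ |
| **Theorem 2** | Trees, parities | Agnostic | Any flagged patterns | $\mathrm{poly}(n)(t/\varepsilon)^{O(1/\rho)}$ |
| **Theorem 3** | Trees | Agnostic | Any hidden patterns | Sparse-LPN-hard |

*Table 1: Learning from quantum examples with uniform marginal. In the last three rows the patterns are chosen in advance and spare each qubit in a $\rho$ fraction of the examples.*

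### 1.1 Our Contributions and Technical Overview

The learner receives $M$ quantum examples with uniform marginal. An adversary fixes *patterns* $R_1,\dots,R_M\subseteq[n]$ in advance. In example $j$, the input qubits outside $R_j$ are measured in the computational basis. The patterns have *survival rate* $\rho$ if every $i\in[n]$ lies in at least $\rho M$ of them. They are *flagged* if the learner is given them, and *hidden* otherwise. We write $\mathrm{opt}$ for the least error of a decision tree with $t$ leaves.

**Theorem 1.** *Suppose the labels are given by a size-$t$ decision tree, and the patterns are hidden with survival rate $\rho$. Given $M\ge\mathrm{poly}(t/\varepsilon\rho)\log(2n)$ examples, one can find a hypothesis of error at most $\varepsilon$, with probability $0.9$, in time $\mathrm{poly}(n,M)(t/\varepsilon)^{O(1/\rho)}$.*

For instance, the adversary may measure 99% of the input qubits of every example. It may also ensure that no root-to-leaf path ever survives intact.

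**Theorem 2.** *Suppose the labels follow an arbitrary label model (Section 2), for instance an arbitrary Boolean function, and the patterns are flagged with survival rate $\rho$. Given $M\ge n(t/\varepsilon)^{O(1/\rho)}$ examples, one can find a hypothesis of error at most $\mathrm{opt}+\varepsilon$, with probability $0.9$, in time $\mathrm{poly}(M)$.*

For general label models, the exponent $1/\rho$ is optimal up to a constant factor if $k$-sparse learning parity with noise (LPN) needs quantum time $n^{\Omega(k)}$ (Proposition 9). The last result shows that the strengths of Theorems 1 and 2 are unlikely to be combined.

**Theorem 3.** *Suppose decision trees can be learned to error $\mathrm{opt}+\varepsilon$ in quantum time $\mathrm{poly}(n,t,1/\varepsilon)$ under hidden patterns, either*

*(a) for all label models and some fixed survival rate $\rho<1$, or*

*(b) for all deterministic labels and $\rho=1/4$.*

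*Then $k$-sparse LPN with $k=\lfloor\sqrt{\log n}\rfloor$ and any constant noise rate below $1/2$ is solvable in quantum polynomial time.*

Both algorithms first find a short list containing every large Fourier coefficient of the labels. Classical boosting then finishes the job. There are three technical points.

1. **The noise is unknown.** Fourier sampling is usually said to fail half of the time. On those runs it returns a sample of the noise alone. They form a randomized control group, which lets us calibrate the noise from the examples themselves.
2. **Only fragments of a Fourier set are visible.** Covering a set of size $d$ may take about $\log d$ fragments, so trying all unions would take superpolynomial time. An entropy argument shows that only polynomially many sets are consistent with all the fragments. In the agnostic case, Shearer's inequality gives a rule that safely deletes a candidate from any long list.
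3. **The lower bound must simulate coherence.** We use a slight drift in the noise rate to hide a planted parity in the Fourier spectrum. The interference terms that still depend on the parity can then be synthesized from one classical LPN sample.

### 1.2 Related Work

**Noisy quantum examples.** Cross, Smith and Smolin [CSS15] learn a parity under independent depolarizing noise. Caro et al. [CHI+24] give agnostic learners for mixtures of superpositions without decoherence. The closest work is that of Ma, Su and Deng [MSD24]. They find all Fourier sets of weight at least $\theta$ when the flip probability is at most $\theta/10$, and they note that independence can be relaxed. For decision trees $\theta\approx(\varepsilon/t)^2$, so this rate is inverse polynomial. Shen and Choi [SC26] tolerate adversarial noise when the learner can query the oracle.

**Population recovery.** Finding the heavy strings of a distribution from damaged samples is the population recovery problem [DRWY12, BIMP13]. Polynomial algorithms are known for independent erasures [MS13], and for independent flips when the support is small [DST16]. Both analyses invert a product channel. Our channels need not be products, or even invertible. The moment matching in Theorem 3 is in the spirit of the lower bounds in [DOS17, PSW17].

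**Borrowed techniques.** Growing prefixes goes back to Goldreich and Levin [GL89]. Searching by the Fourier weight of supersets is the bounded sieve of [BF02]. Shearer's inequality [CGFS86] was used to bound and enumerate locally consistent assignments by Grohe and Marx [GM06], and Lemma 11 is a variant in which the cover depends on the assignment. Our boosting step follows [Fel10, KK09].

## 2 Notation and Preliminaries

**Fourier analysis.** We identify $\{0,1\}^n$ with the subsets of $[n]$. Put $\chi_S(x)=(-1)^{|S\cap x|}$, $\langle f,g\rangle=\mathbb E_x f(x)g(x)$ for uniform $x$, and $\hat f(S)=\langle f,\chi_S\rangle$. A decision tree $c$ with $t$ leaves has $\sum_S|\hat c(S)|\le t$ [KM93].

For a distribution $\pi$ on sets, let $\pi[b]=\mathbb E_{e\sim\pi}\chi_b(e)$. We write $*$ for convolution under $\oplus$ and $\delta_S$ for the point mass at $S$. Logarithms are binary, and $\varepsilon,\theta\in(0,1/2]$.

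**Quantum examples.** A *label model* is a distribution over functions $F:\{0,1\}^n\to\{\pm1\}$. Each example is
$$|\psi_F\rangle=2^{-n/2}\sum_x|x,F(x)\rangle$$
for an independently drawn $F$, with the labels $+1,-1$ stored as $|0\rangle,|1\rangle$. The labels are *deterministic* if $F$ is fixed. Random $F$ describes labels that depend on unobserved attributes, and it includes the model of [CHI+24]. For deterministic labels these are the states used in [BJ98, CSB24]. We do not treat pure states in which a stochastic label is itself in superposition.

Let $\varphi=\mathbb EF$. A hypothesis $h$ has error $(1-\langle\varphi,h\rangle)/2$. The *spectral distribution* is $\mu(S)=\mathbb E\hat F(S)^2$, and it satisfies $\mu(S)\ge\hat\varphi(S)^2$. We call $S$ *$\theta$-heavy* if $\mu(S)\ge\theta$.

**Decoherence.** *Phase noise with law $\nu$* applies a Pauli $Z$ to the input qubits in a set $e\sim\nu$, drawn independently of $F$ and of the other examples. Measuring the qubits outside $R$ is phase noise with $e$ uniform among the subsets of $[n]\setminus R$. In that case $\nu[b]=\mathbf 1[b\subseteq R]$.

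Phase noise does not affect a measurement in the computational basis, which gives a clean classical example. If we instead apply a Hadamard gate to every qubit, the state becomes
$$\frac1{\sqrt2}\Big(|e,0\rangle+\sum_S\hat F(S)\,|S\oplus e,1\rangle\Big).\tag{1}$$
Measuring it gives a *Fourier sample* $(y,\ell)$. Here $\ell$ is a fair bit, $y\sim\nu$ given $\ell=0$, and $y\sim\mu*\nu$ given $\ell=1$.

We prove Theorem 1 for a larger class of noise.

**Definition.** Laws $\nu_1,\dots,\nu_M$ are *$\rho$-coherent* if there are random sets $R_j$ such that
$$\nu_j[b]\ge\Pr[b\subseteq R_j]\ \text{ for all }j,b,\qquad \sum_j\Pr[i\in R_j]\ge\rho M\ \text{ for all }i.$$

Patterns of survival rate $\rho$ qualify. So does crosstalk of arbitrary range. Suppose that, given a hidden variable $\omega$, the errors $Z^E$ for $E\subseteq[n]$ occur independently with probabilities $p_E(\omega)\le1/2$. Put $r_i(\omega)=\prod_{E\ni i}(1-2p_E(\omega))$. Then $\nu[b]\ge\mathbb E\prod_{i\in b}r_i$, so we may place each $i$ in $R$ independently with probability $r_i(\omega)$. Such noise is $\rho$-coherent whenever every qubit has average flip probability at most $(1-\rho)/2$.

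**Sparse LPN.** In $k$-sparse LPN with constant bias $\beta>0$, one must find a set $S^*$ of size $k$. The samples are pairs $(x,y)$ with $x$ uniform, $y\in\{\pm1\}$ and $\mathbb E[y\mid x]=\beta\chi_{S^*}(x)$. For $\beta<1$ and $k\le\sqrt{\log n}$, the known algorithms take time $n^{\Omega(k)}$; see [Val15].

In our lower bounds the learner may make arbitrary joint measurements. It must output a Boolean circuit, and succeed with probability $2/3$ whenever $M$ is at least its sample bound.

**Useful tools.**

**Lemma 4** ([GL89, KM93, GKK08]). *Given query access to $h:\{0,1\}^n\to[-1,1]$, one can compute a sparse vector within $\gamma$ of $\hat h$ in every coordinate, with probability $1-\delta$, in time $\mathrm{poly}(n,1/\gamma,\log(1/\delta))$.*

We apply Lemma 4 only to explicitly given hypotheses.

**Lemma 5** (Shearer [CGFS86]). *Let $U$ be a family of subsets of $[n]$. If each $i\in[n]$ lies in at least $\rho M$ of the sets $R_1,\dots,R_M$, then*
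$$\prod_j|\{u\cap R_j:u\in U\}|\ge|U|^{\rho M}.$$

## 3 Agnostic Boosting from a List of Parities

**Lemma 6.** *Let $\gamma=1/\lceil4t/\varepsilon\rceil$, and let $L$ contain every $\gamma^2$-heavy set. From $L$ and $\mathrm{poly}(t/\varepsilon)\log((|L|+2)/\delta)$ classical examples, one can compute in polynomial time a hypothesis with the following property. With probability $1-\delta$, its error exceeds by at most $\varepsilon$ the error of every Boolean $c$ with $\sum_S|\hat c(S)|\le t$.*

The proof is in Appendix A. The comparison class contains all size-$t$ decision trees and all parities.

Let $M_1$ be the number of classical examples needed for the list sizes below. We measure the first $M_1$ quantum examples in the computational basis and take Fourier samples from the rest. If $M\ge2M_1/\rho$, the remaining examples have survival rate $\rho/2$ (respectively, are $\rho/2$-coherent). Thus Theorems 1 and 2 follow from Lemma 6 together with Theorems 7 and 8, applied with $\theta=\gamma^2$, $\delta=0.05$ and $\rho/2$ in place of $\rho$.

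## 4 Decision Tree Learning from Decohered Examples

### 4.1 The Realizable Setting with Hidden Patterns

Let $W(T)=\Pr_{S\sim\mu}[T\subseteq S]$. Expanding $\prod_{i\in T}(1-\chi_{\{i\}}(S))/2$ gives
$$W(T)=2^{-|T|}\sum_{b\subseteq T}(-1)^{|b|}\mu[b].\tag{2}$$

**Algorithm 1: Self-calibrating sieve**

*Input:* Fourier samples $(y_j,\ell_j)_{j\le M}$.

*Initialize:* $d=\lfloor\log(t/\theta)\rfloor$ and $\kappa=\rho2^{-d-1}$.

1. For $|b|\le d$, compute when needed
$$A(b)=\frac2M\sum_{j:\ell_j=0}\chi_b(y_j),\qquad B(b)=\frac2M\sum_{j:\ell_j=1}\chi_b(y_j).$$
2. Call a set $T$ of size at most $d$ *visible* if $A(b)\ge\kappa/2$ for all $b\subseteq T$. For visible $T$, define $\widetilde W(T)$ by substituting $B(b)/A(b)$ for $\mu[b]$ in (2).
3. Call $S$ *plausible* if $|S|\le d$ and $\widetilde W(T)\ge3\theta/4$ for every visible $T\subseteq S$.
4. Starting from $\emptyset$ and adding one element at a time, list all plausible sets.

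**Theorem 7.** *Suppose every $F$ in the label model is a size-$t$ decision tree, and the unknown phase noise is $\rho$-coherent. For an absolute constant $C$, let*
$$M\ge Ct^2\rho^{-2}\theta^{-4}\big(d\log(2n)+\log(1/\delta)\big).$$
*With probability $1-\delta$, Algorithm 1 runs in time $\mathrm{poly}(n,M)(t/\theta)^{O(1/\rho)}$ and returns at most $(d+1)(2t^2/\theta^2)^{2/\rho}$ sets, including all $\theta$-heavy sets.*

*Proof sketch.* For decision trees, $\sum_TW(T)\le t$, so few visible sets pass step 3. However one weights the elements of a plausible set, some visible subset carries a $\rho/2$ fraction of the weight. Weighting each element by its information content shows that a constant fraction of the description of a plausible set can be compressed to $O(\log(t/\theta))$ bits. The full proof is in Appendix B.

### 4.2 The Agnostic Setting with Flagged Patterns

For arbitrary labels, $\sum_TW(T)$ can be exponential. We therefore compare the candidates with one another.

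**Algorithm 2: Goldreich–Levin with erasures**

*Input:* Fourier samples $y_j$ and patterns $R_j$ for $j\le M$.

*Initialize:* $U=\{\emptyset\}$ and $K=\lceil(4/\theta)^{1/\rho}\rceil$.

For $m=1,\dots,n$:

1. Add $u\cup\{m\}$ to $U$ for every $u\in U$.
2. While $|U|\ge K$, delete an element $u$ that minimizes
$$G_{m,U}(u)=\frac1M\sum_{j=1}^M\frac{\mathbf 1\big[y_j\cap R_j\cap[m]=u\cap R_j\big]-\theta/2}{|\{v\in U:v\cap R_j=u\cap R_j\}|}.$$

Return $U$.

**Theorem 8.** *Consider any label model and any flagged patterns of survival rate $\rho$. Let $M\ge CK^2(nK+\log(1/\delta))$ for an absolute constant $C$. Algorithm 2 runs in time $\mathrm{poly}(M)$ and returns at most $(4/\theta)^{1/\rho}$ sets. With probability $1-\delta$, they include all $\theta$-heavy sets.*

*Proof sketch.* A prefix of a heavy set has nonnegative expected score. By Shearer's inequality, the scores sum to at most $-1$ whenever $|U|\ge K$. The full proof is in Appendix C, as is the proof of the next statement.

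**Proposition 9.** *Fix an integer $k\ge1$ and a number $c\ge1$. Suppose decision trees can be agnostically learned with $(nt/\varepsilon)^c$ examples and time, for all label models and all flagged patterns of survival rate $1/k$. Then $k$-sparse LPN is solvable in quantum time $n^{O(c)}$, where the constant in the exponent does not depend on $k$.*

### 4.3 The Agnostic Setting with Hidden Patterns

The noise behind Theorem 3(a) is mild. Within each example, the qubits are measured independently with a small common probability. That probability fluctuates from one example to the next.

*Proof sketch of Theorem 3.* With probability $n^{-3}$ the labels follow the secret parity. Otherwise they follow a decoy parity with a random sign. We choose the decoys so that $\mu*\nu$ is almost independent of the secret. The secret then appears only in the interference between the two branches of (1), which we reproduce from an LPN sample. For part (b), the choice of parity is made by additional input variables. The full proof is in Appendix D.

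## 5 Discussion

Learning decision trees without MQ needs very little of the coherence in a quantum example. It suffices that each input qubit is spared a constant fraction of the time. In the agnostic setting the learner must also know when this happened, unless sparse LPN is easy.

Our results assume a uniform marginal and patterns chosen before the examples are generated. Theorem 1 also uses the intact label qubit. We do not know whether Theorem 1 holds for every law of phase errors whose marginal flip probabilities are bounded away from $1/2$. Theorem 3 uses an inverse-polynomial $\varepsilon$, and it leaves open agnostic learning to constant accuracy under hidden patterns.

## References

- [BF02] N. Bshouty, V. Feldman. On using extended statistical queries to avoid membership queries. JMLR, 2002.
- [BIMP13] L. Batman, R. Impagliazzo, C. Murray, R. Paturi. Finding heavy hitters from lossy or noisy data. RANDOM 2013.
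- [BJ98] N. Bshouty, J. Jackson. Learning DNF over the uniform distribution using a quantum example oracle. SIAM J. Comput., 1998.
- [CGFS86] F. Chung, R. Graham, P. Frankl, J. Shearer. Some intersection theorems for ordered sets and graphs. JCTA, 1986.
- [CHI+24] M. Caro, M. Hinsche, M. Ioannou, A. Nietner, R. Sweke. Classical verification of quantum learning. ITCS 2024.
- [CSB24] S. Chatterjee, Tharrmashastha SAPV, D. Bera. Efficient quantum agnostic improper learning of decision trees. AISTATS 2024; arXiv:2210.00212.
- [CSS15] A. Cross, G. Smith, J. Smolin. Quantum learning robust against noise. Phys. Rev. A, 2015.
- [DOS17] A. De, R. O'Donnell, R. Servedio. Sharp bounds for population recovery. arXiv:1703.01474.
- [DRWY12] Z. Dvir, A. Rao, A. Wigderson, A. Yehudayoff. Restriction access. ITCS 2012.
- [DST16] A. De, M. Saks, S. Tang. Noisy population recovery in polynomial time. FOCS 2016.
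- [Fel10] V. Feldman. Distribution-specific agnostic boosting. ICS 2010.
- [GKK08] P. Gopalan, A. Kalai, A. Klivans. Agnostically learning decision trees. STOC 2008.
- [GL89] O. Goldreich, L. Levin. A hard-core predicate for all one-way functions. STOC 1989.
- [GM06] M. Grohe, D. Marx. Constraint solving via fractional edge covers. SODA 2006.
- [KK09] A. Kalai, V. Kanade. Potential-based agnostic boosting. NIPS 2009.
- [KM93] E. Kushilevitz, Y. Mansour. Learning decision trees using the Fourier spectrum. SIAM J. Comput., 1993.
- [MS13] A. Moitra, M. Saks. A polynomial time algorithm for lossy population recovery. FOCS 2013.
- [MSD24] Y. Ma, J. Su, D.-L. Deng. Classical verification of quantum learning advantages with noises. arXiv:2411.09210.
- [PSW17] Y. Polyanskiy, A. T. Suresh, Y. Wu. Sample complexity of population recovery. COLT 2017.
- [SC26] R. Shen, S. Choi. Oracle distillation. arXiv:2609.31596.
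- [Val15] G. Valiant. Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem. JACM, 2015.

# Appendix

## A Analysis of Boosting (Lemma 6)

Estimate $\hat\varphi(S)$ to within $\gamma$ for each $S\in L$, and use the estimate $0$ elsewhere. Since $|\hat\varphi(S)|<\gamma$ outside $L$, the resulting vector $a$ satisfies $\|a-\hat\varphi\|_\infty\le\gamma$.

Start from $h=0$, use the convention $\operatorname{sgn}0=1$, and repeat the following steps.

1. Use Lemma 4 to find $a'$ with $\|a'-\hat h\|_\infty\le\gamma$. If $|a(S)-a'(S)|\ge3\gamma$ for some $S$, put $g=\operatorname{sgn}(a(S)-a'(S))\chi_S$.
2. Otherwise, estimate $\langle\varphi-h,-\operatorname{sgn}h\rangle$ to within $\gamma$ from fresh examples. If the estimate is at least $2\gamma$, put $g=-\operatorname{sgn}h$. If not, stop and output $\operatorname{sgn}h$.
3. Replace $h$ by $h+\gamma g$, clipped to $[-1,1]$.

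Suppose all estimates are accurate. Then every update has $\langle\varphi-h,g\rangle\ge\gamma$. Clipping cannot increase the distance to $\varphi$, so $\|\varphi-h\|_2^2$ falls by at least $\gamma^2$. There are therefore at most $\gamma^{-2}$ updates, and $h$ can be evaluated by replaying them.

At termination, $\|\hat\varphi-\hat h\|_\infty\le5\gamma$. Hence, for every Boolean $c$ with $\sum_S|\hat c(S)|\le t$,
$$\langle\varphi,\operatorname{sgn}h\rangle\ge\mathbb E|h|-3\gamma\ge\langle h,c\rangle-3\gamma\ge\langle\varphi,c\rangle-8t\gamma .$$
The excess error is at most $4t\gamma\le\varepsilon$. Hoeffding's inequality and a union bound give the stated number of examples. ∎

## B Proofs for the Realizable Setting

**Lemma 10.** *If every $F$ is a size-$t$ decision tree, then $\sum_TW(T)\le t$.*

*Proof.* By linearity we may fix $F$. We may also assume that no path queries a variable twice. Write $F=\sum_vF(v)\mathbf 1_v$, summing over leaves $v$, and let $P_v$ be the set of variables on the path to $v$.

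Let $\Pi_T$ be the orthogonal projection onto the span of $\{\chi_S:S\supseteq T\}$. It annihilates $\mathbf 1_v$ unless $T\subseteq P_v$. Since the leaves have disjoint supports,
$$W(T)=\|\Pi_TF\|_2^2\le\Big\|\sum_{v:T\subseteq P_v}F(v)\mathbf 1_v\Big\|_2^2=\sum_{v:T\subseteq P_v}2^{-|P_v|}.$$
When we sum over $T$, each leaf contributes exactly $1$. ∎

**Lemma 11.** *Let $\mathcal P$ be a family of $k$-subsets of $[n]$, let $\mathcal H$ be a family of sets, and let $\lambda\in(0,1]$. Suppose that for every $S\in\mathcal P$ and every $q:S\to\mathbb R_{\ge0}$, there is $T\in\mathcal H$ with $T\subseteq S$ and $q(T)\ge\lambda q(S)$. Here $q(T)=\sum_{i\in T}q(i)$. Then*
$$|\mathcal P|\le(2^k|\mathcal H|)^{1/\lambda}.$$

*Proof.* Let $N=|\mathcal P|\ge1$, and write each $S\in\mathcal P$ as $s_1<\dots<s_k$. Let $p_j(\cdot\mid s_{<j})$ be the conditional law of the $j$th element of a uniformly random member of $\mathcal P$.

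Give $s_j$ the weight $-\log p_j(s_j\mid s_{<j})$. These weights sum to $\log N$. Choose $T(S)\in\mathcal H$ as in the hypothesis, and let $J(S)\subseteq[k]$ be the positions of its elements in $S$. Then
$$\prod_{j\notin J(S)}p_j(s_j\mid s_{<j})\ge N^{\lambda-1}.\tag{3}$$

Fix a pair $(J,T)$ and generate a sequence from left to right. Fill the positions in $J$ with the elements of $T$ in increasing order. Draw each other position $j$ from $p_j$. Abort if the current prefix does not extend to a member of $\mathcal P$.

By (3), each $S$ with $(J(S),T(S))=(J,T)$ is generated with probability at least $N^{\lambda-1}$. So there are at most $N^{1-\lambda}$ such sets. Summing over $(J,T)$ gives $N\le2^k|\mathcal H|N^{1-\lambda}$. ∎

**Proof of Theorem 7.** Put $\alpha(b)=\frac1M\sum_j\nu_j[b]$, and let $R=R_j$ for a uniformly random $j$. Then $\alpha(b)\ge\Pr[b\subseteq R]$ for all $b$, and $\Pr[i\in R]\ge\rho$ for all $i$.

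*The estimates are accurate.* By (1), $\mathbb EA(b)=\alpha(b)$ and $\mathbb EB(b)=\alpha(b)\mu[b]$. Both $A(b)$ and $B(b)$ are averages of independent terms in $[-2,2]$. Put
$$\zeta=\kappa\theta/16\ge\rho\theta^2/(32t).$$
There are at most $(n+1)^d$ sets $b$ with $|b|\le d$. By Hoeffding's inequality, with probability $1-\delta$ all the $A(b)$ and $B(b)$ are within $\zeta$ of their means. Assume this from now on.

Whenever $A(b)\ge\kappa/2$, we have
$$\Big|\frac{B(b)}{A(b)}-\mu[b]\Big|\le\frac{2\zeta}{\kappa/2}=\frac\theta4 .$$
Hence $|\widetilde W(T)-W(T)|\le\theta/4$ for every visible $T$.

*Heavy sets are plausible.* If $\mu(S)\ge\theta$, then $W(T)\ge\theta$ for all $T\subseteq S$. Lemma 10 gives $2^{|S|}\theta\le t$, so $|S|\le d$. Every visible $T\subseteq S$ has $\widetilde W(T)\ge3\theta/4$.

*Few sets are plausible.* Let $\mathcal H=\{T:W(T)\ge\theta/2\}$. By Lemma 10, $|\mathcal H|\le2t/\theta$. Every visible subset of a plausible set lies in $\mathcal H$.

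Fix a plausible $S$ and nonnegative weights $q$ on it. We have $\mathbb E\,q(S\cap R)\ge\rho\,q(S)$. The values of $S\cap R$ that have probability below $\kappa$ have total probability at most $2^d\kappa=\rho/2$. So some $T\subseteq S$ satisfies
$$\Pr[S\cap R=T]\ge\kappa\qquad\text{and}\qquad q(T)\ge\tfrac\rho2\,q(S).$$
For every $b\subseteq T$ we get $\alpha(b)\ge\kappa$, and therefore $A(b)\ge\kappa/2$. Thus $T$ is visible and lies in $\mathcal H$.

Apply Lemma 11 with $\lambda=\rho/2$ to the plausible sets of each size $k\le d$. The total number of plausible sets is at most $(d+1)(2t^2/\theta^2)^{2/\rho}$.

*Running time.* Subsets of plausible sets are plausible, so step 4 finds all of them. It tests at most $n$ extensions of each, and a test takes time $4^d\,\mathrm{poly}(n,M)$. ∎

## C Proofs for the Agnostic Setting with Flagged Patterns

**Proof of Theorem 8.** Throughout the algorithm $|U|<2K$, and at the end $|U|<K$. This gives the bounds on the time and the list size.

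*Some score is negative.* Suppose $K\le|U|<2K$. Partition $U$ according to the value of $u\cap R_j$, and let $n_j$ be the number of classes. At most one class matches $y_j$. So the $j$th terms of the scores, summed over $u\in U$, total at most $1-\theta n_j/2$.

By the AM–GM inequality and Lemma 5,
$$\frac1M\sum_jn_j\ge|U|^\rho\ge\frac4\theta .$$
Hence $\sum_uG_{m,U}(u)\le-1$. The deleted element therefore has score at most $-1/(2K)$. This holds for every outcome of the samples.

*Heavy prefixes do not have such scores.* Fix $m$, a family $U\subseteq2^{[m]}$ of size less than $2K$, and $u\in U$ of the form $S\cap[m]$ with $S$ $\theta$-heavy. The error set $e$ of example $j$ is disjoint from $R_j$. By (1), $y_j\cap R_j=S\cap R_j$ with probability at least $\theta/2$.

Thus $G_{m,U}(u)$ is an average of independent terms with nonnegative means, each confined to an interval of length at most $1$. Hoeffding's inequality gives
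$$\Pr\big[G_{m,U}(u)\le-1/(2K)\big]\le e^{-M/(2K^2)}.$$
There are at most $2Kn(2^n+1)^{2K}$ triples $(m,U,u)$. With probability $1-\delta$, this event occurs for none of them. In that case no prefix of a heavy set is ever deleted. ∎

**Recovering a secret.** The remaining reductions each produce a circuit $h$ with $\hat h(S^*)\ge1/2$. Lemma 4 then yields a polynomial-size list containing $S^*$, and fresh LPN samples identify it.

**Proof of Proposition 9.** Add dummy variables so that $n=kN$ with $N\ge2$. Split the variables at random into $k$ groups of size $N$. With probability at least $k!/k^k$, each group contains exactly one element of $S^*$. By repeating the reduction we may assume this. Let the patterns cycle through the groups, with $M$ a multiple of $k$.

Consider the label model $F=\omega\chi_T$ defined as follows.

- With probability $1/N$, we take $T=S^*$, and the sign $\omega$ has mean $\beta$.
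- Otherwise, $T$ consists of one uniformly random variable outside $S^*$ from each group, and $\omega$ is uniform.

Then $\varphi=(\beta/N)\chi_{S^*}$.

An example with pattern $R$ consists of a uniform classical assignment $z$ to the variables outside $R$, together with the quantum example of a function $\omega'\chi_{\{i\}}$ on $R$. Here $i$ is uniform in $R$ and independent of $z$, and
$$\mathbb E[\omega'\mid z,i]=\beta\,\chi_{S^*\setminus R}(z)\,\mathbf 1[i\in S^*].$$

Given an LPN sample $(x,y)$, let $z$ be the restriction of $x$ to $[n]\setminus R$. Choose $i\in R$ uniformly and put $\omega'=y\chi_{\{i\}}(x)$. This triple has exactly the law above, so we can prepare the example.

Run the learner with $t=2^k$ and $\varepsilon=\beta/(4N)$. Since $\chi_{S^*}$ is a tree of size $t$, a successful output has $\hat h(S^*)\ge1/2$. Finally, $nt/\varepsilon=O_{k,\beta}(n^2)$. ∎

## D Proof of Theorem 3

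Let $S^*$ be the LPN secret, with $|S^*|=k=\lfloor\sqrt{\log n}\rfloor$. Fix a constant $\eta\in(0,1/2)$, assume that $n$ is large, and put
$$m=\lceil\log n\rceil,\qquad\tau=n^{-1/k},\qquad\theta=n^{-3}.$$

### D.1 The noise and the labels

Let $\mathcal B_s$ be the law of a set that contains each $i$ independently with probability $p(s)=(1-e^{-s})/2$. This is the phase noise produced by sparing each qubit independently with probability $e^{-s}$. We have $\mathcal B_s*\mathcal B_{s'}=\mathcal B_{s+s'}$ and $p(s)\ge\min(s,1)/4$. If the sizes of $T$ and $T'$ differ by at most $k$, then
$$\mathcal B_s(T')\le p(s)^{-k}\,\mathcal B_s(T).\tag{4}$$

**The noise.** For each example, let $s$ be $\eta/2$ plus the sum of $m$ independent uniform variables on $[0,\eta/(2m)]$. Spare each qubit independently with probability $e^{-s}$, which is at least $1-\eta$. Let $\nu=\mathbb E\,\mathcal B_s$.

The value $\nu(T)$ depends only on $|T|$, and we denote it by $\nu_{|T|}$. By (4),
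$$\nu_a\le(8/\eta)^k\,\nu_{a'}\qquad\text{whenever }|a-a'|\le k.\tag{5}$$

Consider the signed measure
$$\Delta=(\delta_\emptyset-\mathcal B_\tau)^{*m}=\delta_\emptyset+\sum_{j=1}^m(-1)^j\binom mj\mathcal B_{j\tau},$$
which has total mass zero.

We can write $\nu=\mathcal B_{\eta/2}*\pi^{*m}$, where $\pi$ is the average of $\mathcal B_s$ over $s\in[0,\eta/(2m)]$. Shifting the uniform density on this interval by $\tau$ changes it by at most $4\tau m/\eta$ in $L_1$. Hence $\|(\delta_\emptyset-\mathcal B_\tau)*\pi\|_1\le4\tau m/\eta$. Since $\tau\le2^{-\sqrt{\log n}}$,
$$\|\Delta*\nu\|_1\le(4\tau m/\eta)^m=n^{-\omega(1)}.\tag{6}$$

**The labels.** Put
$$\mu_0=\tfrac12\delta_\emptyset+\frac1{2m}\sum_{j=1}^m\mathcal B_{j\tau},\qquad\mu=\mu_0+\theta\,\delta_{S^*}*\Delta .$$
By (4), $\delta_{S^*}*\mathcal B_{j\tau}\le4^kn\,\mathcal B_{j\tau}$. Also $\theta\,2^m4^kn\le1/(2m)$. So $\mu$ is a probability distribution with $\mu\ge\theta\delta_{S^*}$.

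With probability $\theta$, let $F=\chi_{S^*}$. Otherwise let $F=\pm\chi_T$, with a uniform sign and $T\sim(\mu-\theta\delta_{S^*})/(1-\theta)$. This label model has spectral distribution $\mu$ and mean $\varphi=\theta\chi_{S^*}$.

### D.2 Simulating one example

**Claim 12.** *From one LPN sample, one can prepare in polynomial time a state that, averaged over the sample, is within trace distance $n^{-\omega(1)}$ of the noisy example of Section D.1.*

*Proof.* Work in the Hadamard basis and identify distributions with diagonal matrices. By (1), the example is
$$\tfrac12\Big(\nu\otimes|0\rangle\langle0|+(\mu*\nu)\otimes|1\rangle\langle1|+\theta(\Gamma+\Gamma^\dagger)\Big),$$
where
$$\Gamma=\sum_e\nu(e)\,|e\oplus S^*,1\rangle\langle e,0| .$$
Let $\sigma$ be the same matrix with $\mu_0$ in place of $\mu$. By (6), it suffices to show that $\sigma$ is a state and to prepare it. It has trace $1$. Its diagonal does not depend on $S^*$ and is at least $\frac14\nu\otimes I$.

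Given an LPN sample $(x,y)$, put $|D_a^x\rangle=\sum_{|e|=a}\chi_e(x)|e\rangle$. For $a,a'\in\{0,\dots,n\}$ with $|a-a'|\le k$, define the unnormalized vectors
$$|v_{a,a'}\rangle=\sqrt{\frac{\theta\nu_a}{2\beta}}\,\Big(|D^x_a\rangle|0\rangle+y\,|D^x_{a'}\rangle|1\rangle\Big),$$
and let
$$V=\sum_{a,a'}\mathbb E_{x,y}|v_{a,a'}\rangle\langle v_{a,a'}| .$$

We use the identities
$$\mathbb E\,\chi_e(x)\chi_{e'}(x)=\mathbf 1[e=e'],\qquad \mathbb E\,y\chi_e(x)\chi_{e'}(x)=\beta\,\mathbf 1[e\oplus e'=S^*].$$
They show that the off-diagonal part of $V$ is exactly $\frac\theta2(\Gamma+\Gamma^\dagger)$. By (5), the diagonal of $V$ is at most
$$\frac\theta{2\beta}(2k+1)(8/\eta)^k\,\nu\otimes I\ \le\ \tfrac14\,\nu\otimes I .$$
So $\sigma-V$ is diagonal and nonnegative. Its entry at $(e,\ell)$ depends only on $(|e|,\ell)$, and not on $S^*$.

The norms $\|v_{a,a'}\|$ do not depend on $(x,y)$. With probability $\|v_{a,a'}\|^2$, output the normalized vector $v_{a,a'}$. With the remaining probability, output a basis state drawn in proportion to the diagonal of $\sigma-V$. The average output is $\sigma$.

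It remains to check efficiency. A uniform superposition over the strings of a given weight can be prepared one qubit at a time, using rotations controlled by the remaining weight. The phases $\chi_e(x)$ are $Z$ gates. The entries of $\nu$ and $\mu_0*\nu$ are expectations of degree-$n$ polynomials in $e^{-s}$, whose moments have a closed form. So every step can be carried out to exponential precision in polynomial time. ∎

**Proof of (a).** Take $\eta=(1-\rho)/2$, $t=n$ and $\varepsilon=\theta/4$. Let $M\ge n$ be a polynomial that is at least the learner's sample bound. By Hoeffding's inequality, $M$ independent patterns drawn as in Section D.1 have survival rate $\rho$ with probability $1-o(1)$.

Since $\chi_{S^*}$ is a tree of size $2^k\le t$, a successful learner outputs $h$ with $\hat h(S^*)\ge1/2$. Replacing the examples by those of Claim 12 changes the probability of this event by $o(1)$. We then recover $S^*$ as in Appendix C. ∎

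### D.3 Deterministic labels

**Proof of (b).** Take $\eta=1/10$ and use $3n$ variables $(x,w,w')$, in three blocks of size $n$. We draw a function $f$ once, from the following independent *pieces*.

- For each pair $(w,w')$, a function $F_{w,w'}$ from the label model of Section D.1, together with an independent uniform selector in $\{1,2,3\}$.
- For each pair $(x,w)$, a uniform sign $G(x,w)$.
- For each pair $(x,w')$, a uniform sign $G'(x,w')$.

Let $f(x,w,w')$ equal $F_{w,w'}(x)$, $G(x,w)$ or $G'(x,w')$, according to the selector of $(w,w')$.

The patterns cycle through three types.

- Type I measures $w$ and $w'$, and applies the noise of Section D.1 to $x$.
- Type II measures exactly $x$ and $w$.
- Type III measures exactly $x$ and $w'$.

Run the learner with $t=n$ and $\varepsilon=\theta/24$. Take a polynomial $M\ge n$ that is divisible by $3$ and at least the learner's sample bound. The survival rate is at least $1/4$ with probability $1-o(1)$.

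*A good hypothesis reveals $S^*$.* We have $\mathbb Ef=\frac\theta3\chi_{S^*}(x)$. There are $3\cdot4^n$ pieces, and changing one changes $\langle f,h\rangle$ by at most $2\cdot4^{-n}$. For a fixed Boolean $h$, McDiarmid's inequality gives
$$\Pr\Big[\big|\langle f,h\rangle-\tfrac\theta3\hat h(S^*)\big|>2^{-n/2}\Big]\le2e^{-2^n/6}.$$
Take a union bound over $\chi_{S^*}$ and the $2^{\mathrm{poly}(n)}$ possible outputs of the learner. With probability $2/3-o(1)$, its output satisfies $\hat h(S^*)\ge3/4-o(1)$.

*The examples are nearly independent.* Condition on the values of the two fully measured blocks in each example. These values are uniform and independent of $f$. Each example is then determined by the restriction of $f$ to an axis-parallel line in $(\{0,1\}^n)^3$, followed by noise if it has type I.

Except with probability $O(M^22^{-n})$, all the measured values in each block are distinct. Two points use a common piece only if they agree in two blocks. So parallel lines share no piece. Two non-parallel lines share exactly one piece, and it is used at a single point of each.

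Give each line its own independent copies of the pieces it shares. This changes at most $M$ of its $2^n$ labels, and so moves its state by $O(\sqrt{M2^{-n}})$ in trace distance. Averaged over $f$, the joint state of the examples is therefore exponentially close to the product of their individual averages. It remains to simulate each of these averages.

*Type I.* The values $w,w'$ are uniform. With probability $1/3$, the rest of the example is the state in Claim 12. Otherwise it is the noisy example of a uniformly random function. In the Hadamard basis the latter is
$$\tfrac12\big(\nu\otimes|0\rangle\langle0|+2^{-n}I\otimes|1\rangle\langle1|\big),$$
which can be prepared without any LPN sample.

*Types II and III.* By symmetry, consider type II. Given $x$, $w$ and $G(x,w)$, the labels on the line are independent with common mean
$$\xi=\big(\theta\chi_{S^*}(x)+G(x,w)\big)/3.$$
In the Hadamard basis, the average state of $w'$ and the label is
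$$\tfrac12|\emptyset\rangle\langle\emptyset|\otimes\big(|0\rangle+\xi|1\rangle\big)\big(\langle0|+\xi\langle1|\big)+\tfrac12(1-\xi^2)\,2^{-n}I\otimes|1\rangle\langle1| .\tag{7}$$
Averaged over $G(x,w)$, this depends only on the two moments
$$\mathbb E\xi=\tfrac\theta3\chi_{S^*}(x),\qquad \mathbb E\xi^2=r^2,\qquad\text{where } r=\tfrac13\sqrt{1+\theta^2}.$$

Given an LPN sample $(x,y)$, draw $\xi'\in\{\pm r\}$ with mean $\theta y/(3\beta)$. This is possible for large $n$. Conditioned on $x$, the variable $\xi'$ has the same first two moments as $\xi$. So we output $x$, a uniform $w$, and the state (7) with $\xi'$ in place of $\xi$.

The simulated input is within trace distance $o(1)$ of the real input averaged over $f$ and the patterns. With probability $2/3-o(1)$, the learner therefore returns $h$ with $\hat h(S^*)\ge1/2$, and we recover $S^*$ as in Appendix C. ∎
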